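# Convex Stationkeeping Synthesis Under Missed Thrust Events with Certified Risk and Bounded Conservatism

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrivastava and Oguri recently gave a semidefinite program (SDP) that designs constrained feedback for periodic Markov jump systems with bounded multiplicative noise. Their condition is only sufficient, and with missed thrust events it is infeasible on every orbit that has an unstable Floquet multiplier. This paper embeds their SDP in a family of convex programs indexed by a moment order $\theta\in[2,\infty]$, which are SDPs when $\theta$ is rational or infinite. For independent, identically distributed noise, every feasible point certifies mean square stability, a cost bound, and a bound on the probability of ever violating a path constraint. As the noise grid is refined, the certified decay rate per step comes within a factor $n^{1/2-1/\theta}$ of the best rate of any causal policy, where $n$ is the state dimension. No quadratic Lyapunov method can guarantee a smaller factor. For finite $\theta$ the stabilizability test becomes exact if only the input is uncertain and exactly one multiplier is unstable. For such orbits, under stabilizability and nondegeneracy assumptions, the least failure probability of the linearized stationkeeping problem from a dispersion of size $\Delta\to0$ is $\Delta^{\alpha+o(1)}$, with an explicit $\alpha$. The SDP attains exponents arbitrarily close to $\alpha$, also for the nonlinear dynamics.

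## I. Introduction

A spacecraft on a halo orbit needs regular corrections, and these are neither always available nor perfectly executed. A missed thrust event (MTE) removes control for a random time, and every executed burn has pointing and magnitude errors. A stationkeeping design should therefore state how likely the spacecraft is to break its position or thrust limits during the mission.

Shrivastava and Oguri [1] model this setting as a linear time-varying periodic Markov jump system (LTVPM) with multiplicative noise. Their main result [1, Theorem 4] continues a line of linear matrix inequality (LMI) designs based on invariant ellipsoids [2–4]. It gives mean square stability, a cost bound, and constraint satisfaction with probability one. It has two limitations. First, the ellipsoids must remain invariant during an outage of any length, which is impossible if a Floquet multiplier lies outside the unit circle. Remark 1 of [1] relaxes the offending LMI by a tolerance, but does not bound the resulting violation probability. Second, nothing is known about how much the SDP loses. Section V shows that the loss can be unbounded, even with two states.

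Several related approaches exist. Covariance steering for jump systems [5, 6] enforces chance constraints over a finite horizon using two moments. Predictive control based on expected dynamics can lose feasibility under input losses [7]. LMI synthesis is available for polytopic risk measures [8], and an asymptotically exact LMI hierarchy is known for arbitrary switching [9]. For uncontrolled systems, higher moments are studied through the $p$-radius [10, 11], and ellipsoids approximate the joint spectral radius within $\sqrt n$ [12, 13]. We are not aware of a convex synthesis condition for general moments whose loss against all causal policies is bounded by the dimension alone.

This paper makes three contributions.

1. We give a family of convex programs that contains the SDP of [1] and certifies an infinite-horizon failure probability (Theorem 1).
2. We bound its conservatism in decay rate, on fine noise grids, by the sharp factor $n^{1/2-1/\theta}$ (Theorem 2). For finite $\theta$ and uncertainty in the input only, the number of unstable multipliers replaces $n$ in the stabilizability test (Theorem 3).
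3. For the stationkeeping model with one unstable multiplier, under Assumption 1, we compute the optimal failure exponent and show that the SDP approaches it (Theorem 4). The upper bound holds for the nonlinear dynamics. The lower bound is proved for the linearized dynamics.

Section II states the problem and Section III introduces the certificates. Section IV develops the synthesis theory, Section V applies it to stationkeeping, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ is the Frobenius norm, and $\operatorname{spr}$ is the spectral radius. A symmetric block is written $*$, and $[a]_\times u=a\times u$. Constants $C,c>0$ may change from line to line. Throughout, $q=\theta/2$ and $\kappa_n=n^{1/2-1/\theta}$.

## II. Problem Statement

### A. Dynamics and Maneuver Execution Errors

Consider a collision-free periodic orbit of the circular restricted three-body problem (CR3BP), sampled at $T$ epochs per revolution. Let $x_k$ be the deviation from the orbit and $u_k$ the commanded impulse or held acceleration. The mode $r_k$ is a finite Markov chain with transition matrix $\mathcal P=(p_{ij})$. The periodic flag $b_k(i)\in\{0,1\}$ records whether a burn is available in mode $i$. With the execution error model of [1], linearization gives

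$$x_{k+1}=A_kx_k+b_k(r_k)B_k\big((1+\epsilon_m w_k^m)I+\epsilon_p[w_k^p]_\times\big)u_k. \tag{1}$$

Here $w^m\in\mathbb R$ and $w^p\in\mathbb R^3$ are the magnitude and pointing noises. Near the orbit, the error in (1) is $O(\|x_k\|^2+\|u_k\|^2)$, and the deviation between epochs is $O(\|x_k\|+\|u_k\|)$.

### B. Linearized Stochastic Optimal Control Problem

System (1) is a special case of the LTVPM

$$x_{k+1}=A_k(r_k,w_k)x_k+B_k(r_k,w_k)u_k,\qquad x_k\in\mathbb R^n, \tag{2}$$

whose matrices are $T$-periodic in $k$ and affine in $w$. The vectors $w_k$ are independent and identically distributed in a bounded box, with zero mean and identity covariance. The noise, the chain and $x_0$ are independent. The initial state lies in a polytope $\mathcal D_0$ with vertices $x_{0,l}$.

A *causal policy* chooses $u_k$ from $x_0$, the modes $r_0,\dots,r_k$, the noises $w_0,\dots,w_{k-1}$, and an independent random seed. These generate the $\sigma$-algebra $\mathcal F_k$. The path constraints and the cost are

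$$\|H_k(r_k)x_k\|\le1,\quad \|u_k\|\le u_{\max}(r_k),\qquad J=\mathbb E\sum_{k\ge0}\big(x_k^\top Q(r_k)x_k+u_k^\top R(r_k)u_k\big), \tag{3}$$

with $H_k$ periodic, $u_{\max}>0$, $Q\succeq0$ and $R\succ0$. The *risk* of a policy is the probability that a path constraint is ever violated or that $x_k$ does not tend to zero.

**Problem 1.** Given $\varepsilon\ge0$, minimize $J$ subject to mean square stability and risk at most $\varepsilon$.

Reference [1] treats $\varepsilon=0$.

## III. Modeling Strategy

### A. Moment Certificates

A *node* is a pair $(k,i)$ of a phase modulo $T$ and a mode. The random transition out of it is $\omega=(r_{k+1},w_k)$. We omit the indices of the current node, mark quantities at the next node by $+$, and let $\mathbb E$ average over $\omega$.

**Definition 1.** Attach $P\succ0$ and a gain $K$ to every node, and put $V(x)=x^\top Px$ and $\Phi=A+BK$. These form a *certificate of order $\theta\in[2,\infty)$ and rate $\rho>0$* if, at every node, there are random matrices $\Omega(\omega)$ such that almost surely

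$$V^+(\Phi x)^q\le V(x)^{q-1}\,x^\top\Omega(\omega)x\quad\forall x,\qquad \mathbb E\,\Omega\preceq\rho^\theta P. \tag{4}$$

For $\theta=\infty$ the requirement is $V^+(\Phi x)\le\rho^2V(x)$. A certificate is *strict* if $\rho<1$.

Certificates are preserved by node-dependent linear changes of coordinates, and they imply

$$\big\|V^+(\Phi x)^{1/2}\big\|_{L^\theta}\le\rho\,V(x)^{1/2}. \tag{5}$$

By [1, Theorem 3], a strict certificate of order 2 exists exactly when some periodic mode-dependent linear feedback is mean square stabilizing. We then call (2) *mean square stabilizable*.

The reason for using (4) instead of (5) is that (4) has an exact LMI form. Put $S=P^{-1}$, $Y=KS$, $\Psi=AS+BY$ and $\varphi(a,b)=a^qb^{1-q}$. Substitute $x=S\xi$ and $W=S\Omega S$. By the Schur complement, (4) holds exactly when there are $Z(\omega)$ and $W(\omega)$ with

$$\begin{bmatrix}Z&*\\ \Psi&S^+\end{bmatrix}\succeq0,\qquad \varphi(\xi^\top Z\xi,\xi^\top S\xi)\le\xi^\top W\xi\quad\forall\xi\ne0,\qquad \mathbb E\,W\preceq\rho^\theta S. \tag{6}$$

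**Lemma 1.** For $Z\succeq0$ and $S\succ0$, the middle condition in (6) is equivalent to

$$W-q\,t^{q-1}Z+(q-1)\,t^qS\succeq0\qquad\forall t>0. \tag{7}$$

If $q=q_1/q_2$ with positive integers $q_1,q_2$, then (7) is representable by linear equations and one semidefinite block of size $(q_1+1)n$.

*Proof.* For $a\ge0$ and $b>0$ we have $\varphi(a,b)=\sup_{t>0}\{qt^{q-1}a-(q-1)t^qb\}$, which gives the equivalence. The substitution $t=s^{2q_2}$ turns (7) into semidefiniteness on $\mathbb R$ of a matrix polynomial of degree at most $2q_1$. Such a polynomial is positive semidefinite on $\mathbb R$ if and only if it equals $(\mathbf s\otimes I)^\top G(\mathbf s\otimes I)$ for some $G\succeq0$, where $\mathbf s=(1,s,\dots,s^{q_1})^\top$ [14]. ∎

### B. Noise Scenarios

To obtain finitely many constraints we use the Edmundson–Madansky construction [15]. Place a product grid of mesh $h$ on the noise box, including its vertices. Round each coordinate of $w$ at random, without bias, to an adjacent grid value. The result $\hat w$ takes finitely many values, and $\mathbb E[\hat w\mid w]=w$. The coarsest grid for (1) has 16 points.

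**Lemma 2.** A certificate for the noise $\hat w$ is a certificate for $w$ with the same rate. Conversely, a certificate of rate $\rho_0$ for $w$ is a certificate of any given rate $\rho>\rho_0$ for $\hat w$, once $h$ is small enough.

*Proof.* Let $\theta<\infty$. The function $w\mapsto V^+(\Phi(w)x)^q$ is convex, so the first claim follows from Jensen's inequality with $\Omega(j,w)=\mathbb E[\hat\Omega(j,\hat w)\mid w]$. On the box, the same function is Lipschitz with constant $CV(x)^q$. The second claim follows with $\hat\Omega(j,\hat w)=\mathbb E[\Omega(j,w)\mid\hat w]+ChP$. For $\theta=\infty$, apply convexity and the Lipschitz bound to $V^+(\Phi(w)x)$. ∎

## IV. LMI-based Controller Synthesis

### A. The Synthesis Program

Fix $\theta\in[2,\infty]$, a grid, a rate $\rho\in(0,1]$ and a level $v\in(0,1]$. Let $\hat{\mathbb E}$ be the finite average over the values of $(r_{k+1},\hat w)$ that have positive probability. The variables are $\beta>0$, matrices $S\succ0$ and $Y$ for each node, and matrices $Z,W$ for each node and each such value. We minimize $\beta$ subject to

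$$\begin{bmatrix}Z&*\\ A(\hat w)S+B(\hat w)Y&S^+\end{bmatrix}\succeq0, \tag{8a}$$

$$\text{condition (7)},\qquad \hat{\mathbb E}\,W\preceq\rho^\theta S, \tag{8b}$$

$$\begin{bmatrix}v&*\\ x_{0,l}&S_0(i)\end{bmatrix}\succeq0\qquad\forall l,i, \tag{8c}$$

$$HSH^\top\preceq I,\qquad \begin{bmatrix}u_{\max}^2I&*\\ Y^\top&S\end{bmatrix}\succeq0, \tag{8d}$$

$$S-\mathbb E\big[\Psi^\top(S^+)^{-1}\Psi\big]-\beta^{-1}\big(SQS+Y^\top RY\big)\succ0. \tag{8e}$$

For $\theta=\infty$, (8b) is replaced by $Z\preceq\rho^2S$. Constraints (8d) and (8e) are those of [1]. The latter involves only two moments of $w$ and is the Schur complement of the LMI in [1, Corollary 1]. Thus (8) is convex, and it is an SDP when $\theta$ is rational or infinite.

**Theorem 1.** For every feasible point of (8), the gains $K=YS^{-1}$ make (2) mean square stable, with $J\le\beta v$. The risk is at most $v^{\theta/2}$ if $\theta<\infty$, and zero if $\theta=\infty$.

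Every $(\beta,S,Y)$ that is feasible for the SDP of [1, Theorem 4] is feasible for (8) with $\theta=\infty$ and $\rho=v=1$, on every grid.

*Proof.* Let $V_k$ be the value of $V$ along the closed loop. By (8c), $V_0\le v$. By (8e), for some $c>0$,

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1-c)V_k-\beta^{-1}(x_k^\top Qx_k+u_k^\top Ru_k).$$

Summation gives $J\le\beta v$ and $\sum_k\mathbb EV_k<\infty$. Hence $x_k\to0$ in mean square and almost surely.

By (8d), $\|Hx\|^2\le V(x)$ and $\|Kx\|^2\le u_{\max}^2V(x)$. The path constraints therefore hold whenever $V_k\le1$.

By Lemmas 1 and 2, $(P,K)$ is a certificate of rate $\rho\le1$. If $\theta=\infty$, then $V_k$ never increases. Otherwise (5) makes $V_k^q$ a nonnegative supermartingale. As in Kushner's method [16], the maximal inequality gives $\mathbb P(\sup_kV_k>1)\le v^q$.

Finally, the proof of [1, Lemma 2] shows that the invariance LMI of [1] implies $\Psi^\top(S^+)^{-1}\Psi\preceq S$ on the whole noise box. So $Z=S$ is feasible. ∎

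For $0<\varepsilon\le1$, the choice $v=\varepsilon^{2/\theta}$ with $\theta<\infty$ enforces the risk constraint of Problem 1.

**Corollary 1.** Suppose (2) has a strict certificate of order $\theta$, and let $\mathcal D_0$ lie in the ball of radius $\Delta$ about the origin. On a sufficiently fine grid and for all small $\Delta$, (8) is feasible with the gains of the certificate, some $\rho<1$, and $v=C\Delta^2$. The risk is then $O(\Delta^\theta)$, or zero if $\theta=\infty$.

For model (1), these gains satisfy a risk bound of the same order under the nonlinear CR3BP dynamics, with the position bound imposed in continuous time.

*Proof.* Choose $\rho<1$ above the rate of the certificate. Lemmas 1 and 2 give (8a) and (8b). These are homogeneous in $(S,Y,Z,W)$, so we may scale the variables down until (8d) holds. By (5), $\mathbb EV^+(\Phi x)\le\rho^2V(x)$, so (8e) holds for large $\beta$. Constraint (8c) holds with $v=C\Delta^2$.

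Under the nonlinear dynamics, the linearization error changes $V_{k+1}^{1/2}$ by at most $CV_k$ when $V_k$ is small. Choose $\bar v$ so small that $\rho'=\rho+C\bar v^{1/2}<1$ and that $V_k\le\bar v$ implies the constraints up to the next epoch. Let $\tau$ be the first time at which $V_k>\bar v$. For $\theta<\infty$, Minkowski's inequality gives

$$\mathbb E[V_{k+1}^q\mid\mathcal F_k]\le(\rho')^\theta V_k^q\quad\text{on }\{k<\tau\}.$$

Hence $\mathbb P(\tau<\infty)\le(v/\bar v)^q$. Also $\mathbb E\sum_{k<\tau}V_k^q<\infty$, so $x_k\to0$ almost surely on $\{\tau=\infty\}$. For $\theta=\infty$ and $v\le\bar v$, $V_k$ decreases geometrically. ∎

### B. Conservatism Against All Causal Policies

Let $\rho_c(\theta)$ be the infimum of the rates of certificates of order $\theta$. By Lemma 2, it is also the infimum of the rates for which (8a) and (8b) are solvable on some grid. Let $\rho_*(\theta)$ be the infimum of those $\rho$ for which, from every node and state, some causal policy achieves $\|(x_t,u_t)\|_{L^\theta}=O(\rho^t)$.

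To compare the two, attach an injective matrix $\Theta$, acting on $(x,u)$, to each node. For $\gamma>0$ define

$$N(x)=\inf\Big(\sum_{t\ge0}\gamma^{\theta t}\,\mathbb E\|\Theta(x_t,u_t)\|^\theta\Big)^{1/\theta}. \tag{9}$$

The infimum is over causal policies started from $x$ at the given node. For $\theta=\infty$ we use $\sup_t\gamma^t\|\Theta(x_t,u_t)\|_{L^\infty}$ instead.

The next lemma applies the determinant argument of Lewis [17] to the space of controlled trajectories. It produces the ellipsoid and the linear gain together.

**Lemma 3.** If $N$ is finite at every node and state, there is a certificate of order $\theta$ and rate $\kappa_n/\gamma$ such that

$$\|\Theta(x,Kx)\|^2\le V(x)\le\kappa_n^2N(x)^2. \tag{10}$$

*Proof.* First let $\theta<\infty$. Averaging a policy over its seed does not increase the sum in (9), so we omit the seed.

Fix a node. Represent a trajectory with deterministic initial state by $f=(\gamma^t\Theta(x_t,u_t))_{t\ge0}$, and write $\langle g\rangle=\sum_t\mathbb Eg_t$. The trajectories with $\langle\|f\|^\theta\rangle<\infty$ form a closed subspace $\mathcal T$ of an $L^\theta$ space, because $\Theta$ is injective and (2) is linear with bounded coefficients. The initial state $\iota f$ depends linearly and continuously on $f$. By hypothesis, $\iota$ maps $\mathcal T$ onto $\mathbb R^n$.

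For $F=[f^1\ \cdots\ f^n]\in\mathcal T^n$, put $X=[\iota f^1\ \cdots\ \iota f^n]$. Maximize $|\det X|$ subject to $\langle\|F\|_F^\theta\rangle\le n$. The feasible set is weakly compact and $X$ is weakly continuous, so a maximizer exists. At the maximizer, $X$ is invertible and the constraint is active. By scaling, $F$ also maximizes

$$\log|\det X|-\frac n\theta\log\langle\|F\|_F^\theta\rangle.$$

Perturb each column in turn in a direction $f\in\mathcal T$ and differentiate. With $m_t=\|F_t\|_F^{\theta-2}$ this gives

$$X^{-1}\iota f=\langle mF^\top f\rangle\quad\forall f\in\mathcal T,\qquad\text{and in particular}\qquad\langle mF^\top F\rangle=I. \tag{11}$$

Define $V(x)=\|X^{-1}x\|^2$ and $K=UX^{-1}$, where the columns of $U$ are the initial controls of $f^1,\dots,f^n$. For a unit vector $e$ we have $\langle m\|Fe\|^2\rangle=1$. By (11) and the Cauchy–Schwarz inequality, $(e^\top X^{-1}\iota f)^2\le\langle m\|f\|^2\rangle$. Hölder's inequality then gives

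$$V(\iota f)\le n^{1-2/\theta}\langle\|f\|^\theta\rangle^{2/\theta}\qquad\forall f\in\mathcal T. \tag{12}$$

This is the upper bound in (10). We carry out this construction at every node.

For $x=Xa$, the trajectory $Fa$ starts from $x$ with control $Kx$. Since $\|F_ta\|\le\|F_t\|_F\|a\|$,

$$\|F_ta\|^\theta\le V(x)^{q-1}\,a^\top m_tF_t^\top F_t\,a. \tag{13}$$

The case $t=0$, together with (11), gives the lower bound in (10).

For almost every first transition $\omega$, and for all $a$, the sequence $(F_{t+1}a/\gamma)_{t\ge0}$ is a trajectory of finite norm from the next node. Its initial state is $\Phi x$. Apply (12) at that node, and then (13). This yields the first inequality of (4) with

$$\Omega(\omega)=(\kappa_n/\gamma)^\theta\,X^{-\top}\,\mathbb E\Big[\sum_{t\ge1}m_tF_t^\top F_t\,\Big|\,\omega\Big]X^{-1}.$$

By (11), $\mathbb E\,\Omega\preceq(\kappa_n/\gamma)^\theta P$.

Now let $\theta=\infty$. For a finite order $\theta'$ and the weight $2^{-1/\theta'}\gamma$, the quantity (9) is at most $2^{1/\theta'}N(x)$. By (10), the resulting matrices $P$, $P^{-1}$ and $K$ are bounded uniformly in $\theta'$. Take a limit point as $\theta'\to\infty$. It satisfies (10). It also satisfies (5) with rate $\sqrt n/\gamma$ for every finite order, and hence for order $\infty$. ∎

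**Theorem 2.** Let $\theta\in[2,\infty]$.

(a) Every system (2) satisfies

$$\rho_*(\theta)\le\rho_c(\theta)\le n^{1/2-1/\theta}\rho_*(\theta).$$

(b) Let $\beta_0>0$ and $\gamma>\kappa_n$, and choose $\Theta$ so that

$$\|\Theta(x,u)\|^2\ge\max\big\{\|Hx\|^2,\ \|u\|^2/u_{\max}^2,\ (x^\top Qx+u^\top Ru)/\beta_0\big\}.$$

Suppose $N$ is finite everywhere and $\kappa_n^2N(x_{0,l})^2\le v\le1$ for all $l$ at all nodes $(0,i)$. Then, for every $\rho\in(\kappa_n/\gamma,1]$ and $\beta>\beta_0/(1-\kappa_n^2/\gamma^2)$, program (8) is feasible on all sufficiently fine grids.

(c) For every $n$ there is a system with $\rho_*(\theta)=1$ for which every positive definite quadratic $V$ satisfying (5) has $\rho\ge n^{1/2-1/\theta}$.

*Proof.* (a) Iterating (5) gives the first inequality. If $1/\gamma>\rho_*(\theta)$, then $N$ is finite, so Lemma 3 gives the second.

(b) Take the certificate of Lemma 3. Lemmas 1 and 2 give (8a) and (8b), and (10) gives (8c) and (8d). By (10) and (5), $Q+K^\top RK\preceq\beta_0P$ and $\mathbb E\,\Phi^\top P^+\Phi\preceq(\kappa_n/\gamma)^2P$. These imply (8e).

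(c) Take one mode, $T=1$, $B=0$ and $A=se_j^\top$. Here $s$ and $j$ are independent and uniform on $\{\pm1\}^n$ and $\{1,\dots,n\}$. The entries of $\sqrt nA$ are bounded, centered and orthonormal, so this system has the form (2). After one step, all coordinates of $x_t$ have the same modulus, and they keep it forever. Hence $\rho_*=1$.

Given $P=S^{-1}$, choose $l$ with $S_{ll}\ge\operatorname{tr}S/n$ and put $x=Se_l/\sqrt{S_{ll}}$. Then $V(x)=1$ and $(e_l^\top x)^2=S_{ll}$. Restricting to the event $j=l$ and using Jensen's inequality,

$$\mathbb EV(Ax)^q\ge\frac1nS_{ll}^q\,\mathbb E(s^\top Ps)^q\ge\frac1n\Big(\frac{\operatorname{tr}S\,\operatorname{tr}P}{n}\Big)^q\ge n^{q-1}=\kappa_n^\theta.$$

Taking $\theta$th roots and letting $\theta\to\infty$ covers the remaining case. ∎

Part (a) extends the $\sqrt n$ bound of [12, 13] to all moments $\theta\ge2$ and to feedback synthesis, with nonlinear and history-dependent policies as competitors.

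### C. Reduction to the Unstable Floquet Modes

When the drift is known, stable and neutral modes cause no loss in the stabilizability test. We add them one block at a time, in a stochastic version of the forwarding technique [18].

**Lemma 4.** Let $\theta<\infty$, and consider a mean square stabilizable system (2) of the form

$$z^+=A^zz+B^zu,\qquad y^+=O_ky+A^{yz}z+B^yu.$$

Suppose the deterministic matrices $O_k$ are all orthogonal, or all have norm less than one. If the $z$-subsystem has a strict certificate of order $\theta$, then so does the whole system.

*Proof.* We use repeatedly that $|t^{q-1}-1|+|t^q-1|\le C|t-1|$ on bounded subsets of $[0,\infty)$.

*Step 1: a certificate of rate one.* Let $K,\Phi,\Omega^z$ and $\rho<1$ belong to the given certificate. Choose coordinates for $z$ at each node in which its quadratic form is $\|z\|^2$. Under $u=Kz$ we have $y^+=Oy+M(\omega)z$ for some bounded $M$.

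Put $\tilde y=\sigma(y+Xz)$, with $\sigma\in(0,1]$ and node-dependent matrices $X$. Then

$$\tilde y^+=O\tilde y+\sigma Dz,\qquad D=M+X^+\Phi-OX.$$

In the orthogonal case, take $X$ to be the fixed point of $X=O^\top\mathbb E[M+X^+\Phi]$. This map contracts the maximum of $\|X\|$ over the nodes, because $\mathbb E\|\Phi z\|\le\rho\|z\|$. With this choice $\mathbb ED=0$. In the other case take $X=0$.

For $x=(\tilde y,z)$ define the quadratic forms

$$\Pi(x)=\|x\|^2-\|O\tilde y\|^2,\qquad s_0=\|O\tilde y\|^2+\|\Phi z\|^2,\qquad e=2\sigma(O\tilde y)^\top Dz+\sigma^2\|Dz\|^2.$$

Then $\Pi\ge\|z\|^2$ and $\|x^+\|^2=s_0+e$. Let $\|x\|=1$. With constants independent of $\sigma$,

$$|s_0-1|\le C\Pi,\qquad |e|\le C\sigma\Pi^{1/2},\qquad \mathbb Ee\le C\sigma\Pi.$$

The last bound uses $\mathbb ED=0$ in the orthogonal case and $\Pi\ge c$ in the other.

The number $s_0$ is a convex combination of $1$, $\|\Phi z\|^2/\|z\|^2$ and $0$, in which the first two weights are $\|O\tilde y\|^2$ and $\|z\|^2$. Convexity and (4) give $s_0^q\le\|O\tilde y\|^2+z^\top\Omega^zz$. Therefore

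$$\|x^+\|^{\theta}\le s_0^q+qe+C|e|\big(|s_0-1|+|e|\big)\le\|O\tilde y\|^2+z^\top\Omega^zz+qe+C\sigma\Pi.$$

The right side is a quadratic form $x^\top W^0x$, with mean at most $1-(1-\rho^\theta-C\sigma)\Pi$. Fix $\sigma$ small, and write $\|x^+\|^2=x^\top Z^0x$. In the coordinates $x$ we now have a solution $(S^0,Y^0,Z^0,W^0)$ of (6) with $S^0=I$ and rate one. Moreover, for some $c_0>0$ and all unit $\xi$,

$$\xi^\top(\mathbb EW^0)\xi\le1-c_0\Pi(\xi),\qquad|\xi^\top Z^0\xi-1|\le C\,\Pi(\xi)^{1/2}. \tag{14}$$

*Step 2: strictness.* In the same coordinates, mean square stabilizability gives $S^1\succ0$, $Y^1$ and bounded $Z^1(\omega)$ that satisfy the first LMI in (6), with $\mathbb EZ^1\preceq S^1-c_1I$ for some $c_1>0$. For $\eta\in(0,1]$ put

$$(S,Y,Z)=(I,Y^0,Z^0)+\eta\,(S^1,Y^1,Z^1).$$

This triple also satisfies that LMI. For a unit vector $\xi$, write $a_0=\xi^\top Z^0\xi$, $a_1=\xi^\top Z^1\xi$ and $b_1=\xi^\top S^1\xi$. On bounded sets with $a\ge0$ and $b\ge1$, the gradient of $\varphi$ differs from $(q,1-q)$ by at most $C|a-b|$. Integrating along a segment and using (14),

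$$\begin{aligned}\varphi(a_0+\eta a_1,1+\eta b_1)&\le a_0^q+\eta\big(qa_1-(q-1)b_1\big)+C\eta\big(\Pi(\xi)^{1/2}+\eta\big)\\&\le\xi^\top W^0\xi+\eta\big(qa_1-(q-1)b_1\big)+c_0\Pi(\xi)+C\eta^2\|\xi\|^2.\end{aligned}$$

The last expression is a quadratic form $\xi^\top W\xi$. By homogeneity, the middle condition of (6) holds. By (14),

$$\mathbb EW\preceq S-\eta\,(qc_1-C\eta)I.$$

For small $\eta$ this gives a strict certificate. ∎

Now suppose that $A_k(i,w)=A_k$ is invertible and independent of the mode and the noise, as in (1). Let $d\ge1$ be the number of eigenvalues of the monodromy matrix $A_{T-1}\cdots A_0$ with modulus greater than one, counted with multiplicity. Let $L_k:\mathbb R^n\to\mathbb R^d$ be periodic surjections whose kernels are the center-stable Floquet subspaces. The *unstable subsystem*, with state $z_k=L_kx_k$, is

$$z_{k+1}=\Lambda_kz_k+L_{k+1}B_k(r_k,w_k)u_k,\qquad \Lambda_kL_k=L_{k+1}A_k.$$

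**Theorem 3.** In this setting, let $2\le\theta<\infty$.

(a) A mean square stabilizable system has a strict certificate of order $\theta$ if and only if its unstable subsystem has one.

(b) A strict certificate of order $\theta$ exists whenever $d^{1/2-1/\theta}\rho_*(\theta)<1$. For $d=1$, it exists if and only if $\rho_*(\theta)<1$.

*Proof.* (a) Let $L$ be the quotient map by any periodic family of subspaces invariant under the $A_k$. If $(S,Y,Z,W)$ solves (6), then $(LSL^\top,YL^\top,LZL^\top,LWL^\top)$ solves (6) for the quotient system. This proves necessity. It also shows that every such quotient is mean square stabilizable.

For sufficiency, choose subspaces $0=E^0\subseteq E^1\subset\dots\subset E^p$ invariant under the monodromy matrix. Take $E^1$ to be the stable subspace and $E^p$ the center-stable subspace, with $E^l/E^{l-1}$ irreducible for $l\ge2$. Transport them to all phases by the $A_k$.

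On $E^1$, a periodic Lyapunov function makes every $A_k$ a strict contraction. On each later quotient, the monodromy is similar to $\pm1$ or to a plane rotation. Transporting an invariant inner product makes every $A_k$ orthogonal there. Hence the system on $\mathbb R^n/E^{l-1}$ has the form of Lemma 4, with the system on $\mathbb R^n/E^l$ as its $z$-subsystem. Apply that lemma for $l=p,\dots,1$.

(b) The hypothesis gives $\rho_*(2)\le\rho_*(\theta)<1$. Theorem 2(a) at order 2 then gives mean square stabilizability. Trajectories of (2) project onto trajectories of the unstable subsystem, so its optimal rate is at most $\rho_*(\theta)$. Theorem 2(a) in dimension $d$ gives it a strict certificate, and part (a) applies. Necessity for $d=1$ follows from $\rho_*\le\rho_c$. ∎

## V. Application to Halo Orbit Stationkeeping

### A. Problem Set-up

We return to (1) and put $G_k=L_{k+1}B_k$.

**Assumption 1.**

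1. $\mathcal P$ is primitive, and some mode $f$ has $p_{ff}>0$ and $b_k(f)=0$ for all $k$.
2. $\epsilon_m>0$, and $w^m$ is independent of $w^p$.
3. The system is mean square stabilizable, and $d\ge1$.
4. $G_k$ has rank $d$ at every epoch at which some mode allows a burn.

Both Markov chains of [1] satisfy the first item. The fourth says that one burn can cancel all unstable components. For impulsive burns it holds generically, by the classical argument that focal points are isolated (see [19]).

**Lemma 5.** On a periodic CR3BP orbit with impulsive control, the rank condition fails for only finitely many choices of burn epoch per revolution.

*Proof.* Use position and momentum deviations $(r,p)$, so that $\dot r=p-e_3\times r$ and the variational flow is symplectic. The exponentially decaying solutions form a space of dimension $d$. Let $X_r(t)$ and $X_p(t)$ be the position and momentum parts of a basis.

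The symplectic product is conserved, so it vanishes between a decaying solution and a center-stable one. Hence $X_r^\top X_p=X_p^\top X_r$. By a dimension count, the kernel of $(r,p)\mapsto X_r^\top p-X_p^\top r$ is the center-stable subspace. An impulse changes only $p$, so the rank condition reads $\operatorname{rank}X_r(t)=d$.

Suppose it fails at distinct times $t_j\to t_*$. Choose unit vectors $a_j$ with $X_r(t_j)a_j=0$ and, along a subsequence, $a_j\to a$. Then $X_r(t_*)a=0$, so $p_*=X_p(t_*)a\ne0$. Also $p_*^\top X_r(t_*)=0$ and $\dot X_r(t_*)a=p_*$. Thus

$$0=\frac{p_*^\top X_r(t_j)a_j}{t_j-t_*}\longrightarrow\|p_*\|^2,$$

which is a contradiction. ∎

### B. The Optimal Risk Exponent

Let $\lambda$ be a multiplier of largest modulus, with left eigenvector $\ell_0$. Both may be complex. Define

$$\chi(\theta)=\min_{g\in\mathbb R}\mathbb E\big|1-g(1+\epsilon_mw^m)\big|^\theta,\qquad \Gamma(\theta)=|\lambda|^\theta\operatorname{spr}\big(D_0\mathcal P\,D_1\mathcal P\cdots D_{T-1}\mathcal P\big), \tag{15}$$

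where $D_k=\operatorname{diag}_i\big(\chi(\theta)^{b_k(i)}\big)$. The quantity $\chi$ underlies the moment control capacity of Ranade and Sahai [20]. Power-law limits for scalar plants controlled over noisy channels appear in [21]. The feedback used below for the unstable subsystem is a scaled Floquet mode controller [22].

**Theorem 4.** Under Assumption 1, the equation $\Gamma(\theta)=1$ has a smallest root $\alpha$ in $[2,\infty)$, and $\alpha>2$.

(a) There is $c>0$ such that, whenever $\|x_0\|\le1$ almost surely, every causal policy for (1) has risk at least $c\,\mathbb E|\ell_0x_0|^\alpha$.

(b) Let $2\le\theta<\alpha$. Suppose that $d=1$, or that $\epsilon_p$ is below a positive threshold depending on $\theta$ and the other data. Then (1) has a strict certificate of order $\theta$. By Corollary 1, its gains have risk $O(\Delta^\theta)$ under both the linearized and the nonlinear dynamics.

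*Proof.* The minimum in (15) is at most one, and the expectation there is at least $|1-g|^\theta$. So the minimum is attained in $[0,2]$, and $\chi$ is continuous. It is positive because $w^m$ is not constant. The matrix in (15) is therefore primitive. Its Perron vector yields periodic weights $\mu_k(i)>0$ with

$$|\lambda|^{\theta/T}\chi(\theta)^{b_k(i)}\sum_jp_{ij}\,\mu_{k+1}(j)=\Gamma(\theta)^{1/T}\mu_k(i). \tag{16}$$

Fix a root $\lambda^{1/T}$ and define periodic row vectors by $\ell_{k+1}=\lambda^{1/T}\ell_kA_k^{-1}$. Put $\zeta_k=\ell_kx_k$ and $U_k=\mu_k(r_k)|\zeta_k|^\theta$. Then

$$\zeta_{k+1}=\lambda^{1/T}\zeta_k+b_k(r_k)\,\ell_{k+1}B_k\big((1+\epsilon_mw_k^m)I+\epsilon_p[w_k^p]_\times\big)u_k.$$

By Jensen's inequality, removing the pointing term cannot increase the conditional $\theta$th moment. For complex $a$ and $a'$ we have $\mathbb E|a+(1+\epsilon_mw^m)a'|^\theta\ge\chi(\theta)|a|^\theta$, as one sees by dividing by $a\ne0$ and taking real parts. Hence, under every causal policy,

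$$\mathbb E[U_{k+1}\mid\mathcal F_k]\ge\Gamma(\theta)^{1/T}U_k. \tag{17}$$

Applying (17) to a mean square stabilizing feedback shows that $\Gamma(2)<1$. The function $\Gamma$ is continuous, and $\Gamma(\theta)\ge|\lambda|^\theta p_{ff}^T\to\infty$. So $\alpha>2$ exists, and $\Gamma<1$ on $[2,\alpha)$.

*Lower bound.* Modify the policy to command zero from the first time it would exceed the thrust bound. This does not increase the risk, and it ensures that $|\zeta_{k+1}-\lambda^{1/T}\zeta_k|\le C$. Hence there is $\bar\zeta\ge\|\ell_0\|$ such that $|\zeta_k|$ increases forever once it exceeds $\bar\zeta$. Let $\tau$ be the first time it does.

Take $\theta=\alpha$. By (17), $U_{k\wedge\tau}$ is a submartingale, and it is bounded by a constant $\bar U$ independent of the policy. On the event $x_k\to0$ we have $\tau=\infty$ and $U_k\to0$. Letting $k\to\infty$ in $\mathbb EU_0\le\mathbb EU_{k\wedge\tau}$ gives

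$$\mathbb EU_0\le\bar U\,\mathbb P(x_k\not\to0),$$

which proves (a).

*Upper bound.* Let $g$ attain $\chi(\theta)$. Whenever a burn is available, apply $u=-gG_k^\top(G_kG_k^\top)^{-1}\Lambda_kz$ to the unstable subsystem. Then

$$z^+=\big(1-g(1+\epsilon_mw^m)\big)\Lambda_kz-g\epsilon_p\,G_k[w^p]_\times G_k^\top(G_kG_k^\top)^{-1}\Lambda_kz.$$

Otherwise $z^+=\Lambda_kz$. If $d=1$, the pointing term vanishes, because $G_k[w^p]_\times G_k^\top$ is a skew-symmetric $1\times1$ matrix.

For $\delta>0$, choose periodic Euclidean norms in which $\|\Lambda_k\|\le(1+\delta)|\lambda|^{1/T}$, and put $V(z)=\mu_k(i)^{1/q}\|z\|^2$. Without the pointing term, (16) gives

$$V^+(z^+)^q\le a(\omega)V(z)^q,\qquad \mathbb E\,a=(1+\delta)^\theta\,\Gamma(\theta)^{1/T},$$

for a scalar random variable $a$. Thus $\Omega=aP$ is a strict certificate when $\delta$ is small. For $d\ge2$, the pointing term adds $O(\epsilon_p)$ to $a$, which preserves strictness for small $\epsilon_p$. Theorem 3(a) now gives a strict certificate for (1). ∎

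In particular, let $d=1$ and let $x_0$ be uniform on a fixed centered box scaled by $\Delta$. The least risk for (1) over all causal policies is then $\Delta^{\alpha+o(1)}$. The exponent $\alpha$ does not depend on the pointing error, as long as the system remains mean square stabilizable.

### C. Examples

*Unbounded conservatism of the earlier SDP.* Take one mode, $T=1$, $n=2$ and $B=0$, with

$$A(w)=A_0+\sigma wI,\qquad A_0=\tfrac2\sigma e_1e_2^\top,\qquad w=\pm1,\qquad 0<\sigma<1.$$

The matrices $P=\operatorname{diag}(1,s)$ with large $s$ are certificates of order $\infty$ whose rates tend to $\sigma$. So (8) gives zero risk for small dispersions. The invariance LMI of [1] reads

$$\begin{bmatrix}S-\tau I&*&*\\0&\tau I&*\\A_0S&\sigma S&S\end{bmatrix}\succeq0.$$

Its principal blocks give $\sigma^2S\preceq\tau I\preceq S$, so the condition number of $S$ is at most $\sigma^{-2}$. They also give $A_0^\top S^{-1}A_0\preceq S^{-1}$, so the condition number is at least $4\sigma^{-2}$. That SDP is therefore infeasible however small $\sigma$ is. Theorem 1 is thus strictly stronger even for probability-one constraints.

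*Size of the exponent.* Use the low-thrust statistics of [1] with $T=40$ equal intervals. Then $p_{11}=10^{-1/160}$, $p_{22}=20^{-1/4}$ and $|\epsilon_mw^m|\le0.01\sqrt6$. Taking $g=1$ gives $\chi(\theta)\le6\times10^{-4}$ for $\theta\ge2$. The matrix $\operatorname{diag}(\chi,1)\mathcal P$ has positive entries and positive determinant, so its spectral radius lies between $p_{22}$ and its trace. Hence

$$20^{-10}|\lambda|^\theta\le\Gamma(\theta)\le1.06\cdot20^{-10}|\lambda|^\theta.$$

For an orbit satisfying Assumption 1 with the illustrative value $|\lambda|=2.2$, this gives $37.9<\alpha<38$.

## VI. Conclusion

Replacing ellipsoid invariance by a convex moment condition extends the synthesis theorem of [1] to unstable orbits and gives it a converse. On fine noise grids, the loss in decay rate per step is at most $n^{1/2-1/\theta}$, which is optimal for quadratic Lyapunov functions. With one unstable multiplier and Assumption 1, periodic linear feedback approaches the best risk exponent of any causal policy for the linearized problem.

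We have not solved (8) numerically or evaluated the constants in the asymptotic risk bounds. The number of scenarios grows exponentially with the number of noise channels, and the converse results need the noise law and may need a fine grid. A matching lower bound for the nonlinear dynamics is not proved here.
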